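# A Super-Exponential Lower Bound for Randomised Policy Iteration on MDPs with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly switching states to improving actions. Taraviya and Kalyanakrishnan [2019] studied two randomised variants. RPI moves to a uniformly random improving policy, and HPI-R switches every improvable state to a uniformly random improving action. For $n$ states and $k$ actions, they gave an upper bound of $(O(\sqrt{k\log k}))^n$ expected iterations. For RPI with $k=2$, they gave a lower bound of $(n+1)/2$.

We show that with quasi-polynomially many actions, both variants can need more than exponentially many iterations. For all large $n$ and all $k$ with $(\ln n)^{110}\le\ln k\le\exp(n^{1/110})$, we construct a discounted MDP and an initial policy from which both evaluate at least $(\ln k)^{n/300}$ policies with high probability. A short complementary argument, with ties broken by action index, shows that the worst case in this range is $(\log k)^{\Theta(n)}$.

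## 1 Introduction

Policy Iteration [Howard, 1960] is a standard method for computing an optimal policy of an MDP. Its variants differ in the rule that selects the switches. A *strong* bound on the number of iterations depends only on the number of states $n$ and the number of actions $k$.

For the randomised rules RPI and HPI-R, the published strong bounds are far apart. The upper bound of Taraviya and Kalyanakrishnan [2019] is exponential in $n$, with a base that grows with $k$. Their lower bound for RPI, Theorem 9 of their paper, is linear in $n$. These bounds leave open whether the base must grow at all. The number of actions might contribute only a polynomial factor, giving a bound of the form $2^{O(n)}\mathrm{poly}(k)$.

We rule out every bound of this form. With $k=2^{\mathrm{polylog}(n)}$ actions, both rules can take $2^{\Omega(n\log\log n)}$ iterations. With about $2^{n^\beta}$ actions, for any fixed $\beta>0$, they can take $n^{\Omega(n)}$. Our lower bound needs $k$ to grow with $n$, and it gives nothing new for constant $k$.

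Section 2 defines the algorithms, and Section 3 states our results alongside earlier ones. Section 4 presents the construction, whose proofs are in the appendices. Section 5 shows that the lower bound is tight up to the constant in the exponent.

## 2 Policy Iteration

An MDP has $n$ states, $k$ actions at each state, rewards $R$, transition probabilities $T$, and a discount factor $\gamma<1$. A policy $\pi$ assigns an action to each state. Its value function and action value function satisfy

$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

Action $a$ is *improving* at $s$ if $Q^\pi(s,a)>V^\pi(s)$, or if equality holds and $a$ has a larger index than $\pi(s)$. Let $I(\pi)$ be the set of policies obtained by switching one or more states to improving actions. Such a switch lowers no value, and if it raises none, it raises the sum of the action indices. Hence no policy repeats. Exactly one policy $\pi^\star$ has $I(\pi^\star)=\emptyset$, and it is optimal.

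We study two rules.

- **RPI** picks the next policy uniformly from $I(\pi)$. For $k=2$ this is the rule of Mansour and Singh [1999]. For larger $k$ it is the version analysed by Taraviya and Kalyanakrishnan [2019].
- **HPI-R** switches every state that has an improving action. It chooses these actions uniformly and independently.

Like Taraviya and Kalyanakrishnan, we analyse RPI through RPI1, which picks uniformly from $I(\pi)\cup\{\pi\}$. Deleting repetitions from a run of RPI1 gives a run of RPI.

Under both RPI1 and HPI-R, each state independently draws its next action uniformly from a *menu*. The menu contains all improving actions. Under RPI1 it also contains the current action. Under HPI-R it does so only if no action is improving.

## 3 Related Work and Contribution

Mansour and Singh [1999] bounded their rule by $O(1.7172^n)$ iterations for $k=2$. Taraviya and Kalyanakrishnan [2019] proved $(O(\sqrt{k\log k}))^n$ for RPI and HPI-R. Other rules have better guarantees. Kalyanakrishnan et al. [2016] obtain $(2+\ln(k-1))^n$ with single switches, and rules of the Random-Facet type are subexponential [see Zwick, 2026].

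The lower bound of $(n+1)/2$ for RPI uses an MDP of Melekopoglou and Condon [1994]. Ashutosh et al. [2020] prove $\Omega(n\log k)$ for every rule that selects improving actions uniformly. Friedmann et al. [2011] prove a bound of the form $2^{\Omega(n^a)}$, with $0<a<1$, for Random-Edge. Friedmann [2011] also gives subexponential bounds for the rule that switches each improvable state with probability $1/2$. Milatz [2018] shows that Random-Edge can take $\Omega(\log^n k)$ steps on grids of fixed dimension $n$ and side $k$. Exponential bounds for Howard's deterministic rule are due to Fearnley [2010] and Hollanders et al. [2012], and on deterministic MDPs to Zhong and Ye [2026].

Our main result is the following.

**Theorem 1.** *Let $n$ be sufficiently large, and let $(\ln n)^{110}\le\ln k\le\exp(n^{1/110})$. There is a discounted MDP with $n$ states and $k$ actions, and an initial policy, from which each of RPI and HPI-R evaluates at least $(\ln k)^{n/300}$ policies. This holds in expectation and with probability at least $1-2^{-n}$.*

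The proof uses only strict comparisons, so the theorem also holds if tied actions are never treated as improving. The discount factor depends on $n$ and $k$, and we do not bound the bit-length of the instance. The constants are not optimised.

The next theorem shows that only the constant $1/300$ in the bound can be improved. Write $H_k=\sum_{i=1}^k1/i$.

**Theorem 2.** *With ties broken as in Section 2, the expected number of policies evaluated on any $n$-state, $k$-action MDP is at most $eH_k^n$ for RPI and at most $e(1+H_{k-1})^n$ for HPI-R.*

The construction borrows several ideas. Hiding a large gain behind an almost closed cycle, and distracting states with a stream of small gains, come from the work of Friedmann [2011], Fearnley [2010], and Friedmann et al. [2011]. Our code is an expander code [Sipser and Spielman, 1996], decoded by peeling erasures [Luby et al., 2001]. We pass from total to discounted reward by continuity, as Hollanders et al. [2012] do.

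## 4 Lower Bound

Our MDP counts from $3$ to $Y-1$, where $Y=(\log k)^{\Omega(n)}$. Three *registers* take turns to hold the count as the value of an almost closed cycle.

A register stores its number in *memory states*. Each of these holds one of about $\sqrt{\ln k}$ tiers, and always prefers a higher tier. A *timer* keeps it in place by supplying many small improvements within its current tier.

Over so long a run, many timers will fail. We therefore store the number as a codeword, and build a decoder into the cycle. The cycle can attain a larger value only if a constant fraction of the code's positions are corrupted.

### 4.1 Timers

A *pool* is a list of actions of one state, numbered by *rank* $1,2,\dots$. Their action values differ only by constants, with smaller ranks better.

**Definition 3.** *A timer of order $j$ has clock states $1,\dots,j$ and at most $j$ followers. These states are its members. Put*

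$$g=256j^3,\qquad E=\lceil e^{2j^2}\rceil,\qquad K=\lceil e^{(j+1)g}\rceil.$$

*A label is a string $x\in\{0,1\}^j$, read as an integer with bit $j$ most significant.*

- *Clock state $s$ has one pool of running actions for each label $x$. Its size is $\lceil e^{sg}\rceil$ if $x_s=0$, and $1$ otherwise.*
- *A follower has one pool of running actions for each label, all of one size $P$. At most $2^{j+1}P/K$ of its other actions are designated as exits.*
- *Every member has an idle pool, $E$ times as large as the rest of its actions together.*

A policy determines the timer's *counter* $c\in\{0,1\}^j$ from the top bit down. We set $c_i=1$ exactly when clock state $i$ has a running action whose label agrees with $c$ above $i$ and has bit $i$ equal to $1$.

The *lag* of a running action is the highest bit at which its label differs from $c$, or $0$ if there is none. If $c_s=0$, the *exits* of clock state $s$ are its running actions of lag $s$. If $c_s=1$, it has no exits. By the definition of $c$, the current action of clock state $s$ never has lag $s$.

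Actions are compared through *scores*. These are affine functions of variables $U(1),\dots,U(j)$ and an external signal $\xi$. Let $\varepsilon=1/(100n)$, $\varepsilon_j=\varepsilon^3$, and $\varepsilon_{i-1}=\varepsilon_i^3$. For $0\le s\le j$ and $i=j,\dots,1$, define

$$D_{x,i}=U(i)-\sum_{l>i}\phi_{i,x,l}-\frac{\varepsilon_i}{2},\qquad
\phi_{s,x,i}=\begin{cases}x_i\varepsilon_i&\text{if }i=s,\\ x_i\varepsilon_iD_{x,i}&\text{otherwise.}\end{cases}$$

Note that $D_{x,i}$ depends only on the bits of $x$ above $i$. At clock state $s$, the running action with label $x$ and rank $r$ has score

$$\psi_s(x,r)=\sum_{i=1}^j\phi_{s,x,i}+\varepsilon_0/r.$$

Followers use $\psi_0(x,r)$. An idle action of rank $r$ has score $\varepsilon\xi+\varepsilon_0/r$.

**Lemma 4.** *Suppose that $|\xi|\le3$, and that $U(s)$ is the score of the current action at each clock state $s$. If $\xi\ge1/4$, idle actions score higher than running actions. If $\xi\le-1/4$, they score lower, and the following hold for a member whose current action is running with lag $h$.*

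1. *Running actions of lag below $h$, and the exits of a clock state, score higher than the current action.*
2. *All other running actions of lag above $h$ score lower than the current action.*

A timer is *started* in a step if every member strictly prefers its idle actions to all its other actions. It *runs* in a step if the menus obey these rules.

- **(R1)** An idle member's menu contains all its running actions. Its other entries are idle actions or exits.
- **(R2)** The menu of a running member with lag $h$ contains all its running actions of lag below $h$. Its other entries have lag $h$ or are exits.
- **(R3)** A clock state's menu contains all its exits.

Suppose a timer is started and then runs until some stopping time. Subject to the rules, its menus may depend on the entire history. The timer *fails* if some member is not idle after the starting step. It also fails if a follower takes an exit within the next $2^j-1$ steps, before the stopping time.

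**Lemma 5.** *Let $j$ be sufficiently large. Any $h$ disjoint timers of order $j$, started together, all fail with probability at most $e^{-hj^2}$. The same bound holds without a starting step if, initially, all clock states are idle and each follower has the last rank of a running pool.*

### 4.2 Registers

Set

$$\mu=\lceil\log_2(n\ln k)\rceil,\quad m=\lfloor\sqrt{\ln k}\rfloor,\quad N=4\mu^{12}\left\lfloor\frac{n}{148\mu^{13}}\right\rfloor,\quad\alpha=2^{-15}.$$

Choose a prime $q$ with $m^\mu/2\le q\le m^\mu$, and put $Y=q^{N/2}$. For large $n$, the hypotheses of Theorem 1 give $\min(n,\ln k)\ge(\mu/3)^{110}\ge\mu^{106}$. Also $q\le2^{\mu^2}$ and $n/74\le\mu N\le n/37$.

**The code.** We use the following standard graph.

**Lemma 6.** *There is a bipartite multigraph between $N$ positions and at most $N/2$ checks, with $16$ edges at each position and at most $64$ at each check, that has this property. In any set of at most $\alpha N$ positions, at least half have an edge to a check that receives no other edge from the set.*

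An assignment of symbols from $\{0,\dots,q-1\}$ to the positions *obeys* a check if the symbols along its edges sum to $0$ modulo $q$. The assignments obeying all checks form a linear space of dimension at least $N/2$. Take a subspace of dimension exactly $N/2$, and renumber the positions so that the first $N/2$ determine the rest. For $0\le y<Y$, let $\sigma(y)$ be its codeword satisfying

$$y=\sum_p b_p\sigma_p(y),\qquad b_p=\begin{cases}q^{p-1}&\text{if }p\le N/2,\\0&\text{otherwise.}\end{cases}$$

**The states.** There are three identical registers, indexed modulo $3$. The number $y$ is stored in register $y$.

A register has states called *wires*, arranged in layers $0,\dots,\mu$. Each position has $2\mu$ wires in layer $0$, called *memory states*. It has two wires in each later layer, called *gates*.

A symbol $\sigma$, with base-$m$ digits $d_1,\dots,d_\mu$, is represented in each layer by a vector of levels:

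$$e_0(\sigma)=(d_1+1,\,m-d_1,\,\dots,\,d_\mu+1,\,m-d_\mu),\qquad e_t(\sigma)=(\sigma+1,\,q-\sigma)\quad(t\ge1).$$

In every layer, $e_t(\sigma)\le e_t(\sigma')$ coordinatewise implies $\sigma=\sigma'$. The *target* of a wire at position $p$, for the number $y$, is its coordinate of $e_t(\sigma_p(y))$.

The states of a register are as follows.

- A **memory state** has tiers $1,\dots,m$ and an idle pool. Tier $\ell$ contains a pool of size $K^{m-\ell}$ for each label. Each block of $\mu^{12}$ positions shares a timer of order $2\mu^{13}$, whose followers are the block's memory states. While $y$ is stored, the target tier supplies a memory state's running actions, and the higher tiers are its exits.
- A **gate** at position $p$ in layer $t$ has one action for each assignment to the positions sharing a check with $p$, including $p$, that obeys all checks of $p$. If the assignment gives $\sigma'$ to $p'$, the action *requires* levels $e_{t-1}(\sigma')$ from the wires of $p'$ in layer $t-1$. If it gives $\sigma$ to $p$, its *nominal level* is the gate's coordinate of $e_t(\sigma)$.
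- Each position $p$ has an **output state**, with one action per symbol $\sigma$. The action requires levels $e_\mu(\sigma)$ and $e_0(\sigma)$ from the wires of $p$ in layers $\mu$ and $0$.
- There are $N/\mu^2$ **latches**. Each is the only follower of its own timer, of order $\mu^3$. Its running pools have size $K$, and its single exit is the action *close*.
- The **root** has one action, which moves to a uniformly random latch.
- The **encoder** is described in Lemma 7.

Here $K$ always refers to the order of the state's own timer.

**The action values.** We first work without discounting, and specify each action by its value as an affine function of $V$. If the linear coefficients are non-negative and sum to at most $1$, they are transition probabilities. The remaining probability leads to a terminal state of value $0$, and the constant term is the reward.

Let $W$ be half the average of $V$ over all clock states, encoder states, and roots. For clock and encoder states, put $U(s)=V(s)-W$. Call an affine function of the $U(s)$ and the root values *small* if its linear coefficients have absolute sum at most $1/(4n)$.

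For register $\rho$, let $X$, $X'$, and $X''$ be the values of the roots of registers $\rho$, $\rho-1$, and $\rho-2$. With $\zeta>0$ to be chosen, put

$$Z=(1-\zeta)X'+\zeta W-1,\qquad \xi=X'-X-\tfrac32,$$

$$\kappa_t=\zeta^{t+2},\qquad\delta=\zeta^{\mu+4},\qquad\eta=\zeta^{\mu+5},\qquad\lambda_\mu=120nNY,\qquad\lambda_{t-1}=6n\lambda_t^{\,q}.$$

All timers of the register use this signal $\xi$. We need three more quantities.

- The *cost* of a wire $s$ in layer $t$ is $\mathrm{cost}(s)=(X-V(s))/\kappa_t$.
- The *load* of a gate or output action is half the average of $\lambda_t^{\ell}\,\mathrm{cost}(s)$ over the wires $s$ it requires. Here $t$ is the layer of $s$, and $\ell$ is the level required of it.
- The *offer* of the register is $B=\sum_s(V(s)-X)/\kappa_{\mu+1}$, summed over its output states.

| State | Action | Action value |
|---|---|---|
| clock or encoder | any | $W+\text{score}$ |
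| memory state | tier $\ell$, label $x$, rank $r$ | $X-\kappa_0\lambda_0^{-\ell}+\eta\,(W-X+\psi_0(x,r))$ |
| memory state $s$ | idle, rank $r$ | $Z-\kappa_0a_s+\eta/r$ |
| gate in layer $t$ | nominal level $\ell$ | $X-\kappa_t\lambda_t^{-\ell}(1+\text{load})$ |
| output at $p$ | symbol $\sigma$ | $X+\kappa_{\mu+1}\bigl(b_p\sigma-\text{load}/(10N)\bigr)$ |
| latch | idle or running | $Z+\eta\cdot\text{score}$ |
| latch | close | $X+\delta(B-X)$ |
| root | its only action | average of the latches' values |

The quantities $a_s$ are supplied by the encoder. They tell an idle memory state which tier to enter.

**Lemma 7.** *There is an ordered list of $N+4\mu N$ encoder states, each with $2^{O(\mu^2)}$ actions, whose scores are small and depend only on $X''$ and on the variables $U$ of earlier states. There are also linear forms $a_s$ in these variables, and, for each $0\le y<Y$, one action per state, called its $y$-setting. Whenever $X''+2\in[y-0.1,\,y]$:*

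1. *if all earlier states use their $y$-settings, a state's $y$-setting has strictly the highest score;*
2. *if all states use their $y$-settings, then $a_s=\lambda_0^{1-\tau}/2$, where $\tau$ is the target of memory state $s$ for $y$.*

**Lemma 8.** *For small $\zeta$, the table defines valid transitions. The construction has at most $n$ states, and at most $k$ actions per state.*

We pad to $n$ states with unused absorbing states, and to $k$ actions with very negative rewards. The padding is never switched to at the policies considered below, and we ignore it.

### 4.3 Rounds

The policies that matter have a purely combinatorial description.

**Definition 9.** *Fix a policy, a register, and a number $y$. The level of a memory state is its tier, or its target minus $1$ if it is idle. A gate or output action is satisfied if every wire it requires has at least the required level. The level of a gate action is its nominal level if it is satisfied, and $0$ otherwise. A gate has the level of its current action. For the number $y$, the register is:*

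- *sound if at most $\alpha N$ positions contain a memory state above its target;*
- *ready if the current actions of all its outputs are satisfied;*
- *closed if it is sound and ready, and every latch uses close;*
- *open if it is sound, and some latch does not use close.*

The gates correct the errors in a sound register.

**Lemma 10.** *If a register is sound for $y$, any satisfied action of the output at $p$ has symbol $\sigma_p(y)$. If the register is also ready, none of its memory states is idle.*

For $3\le y<Y$, consider policies in which registers $y-1$ and $y-2$ are closed for those numbers, and the encoder of register $y$ uses its $y$-settings. Such a policy is *$y$-initial* if register $y$ is closed for $y-3$. It is *$y$-open* if register $y$ is open for $y$.

**Lemma 11.** *For small enough $\zeta$, and then $\gamma<1$ close enough to $1$, the following hold at every $y$-initial or $y$-open policy.*

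*(a) If the policy is $y$-initial, all timers of register $y$ are started.*

*(b) In every register not covered by (a):*

- *The timers run.*
- *Memory states strictly prefer higher tiers. In a closed register, their idle actions are worse than all tiers. In an open register, they are worse than the target tier and better than all lower tiers.*
- *Gates strictly prefer actions of higher level, and outputs strictly prefer satisfied actions to unsatisfied ones.*
- *For a latch, close is strictly best if the register is ready, and strictly worst otherwise.*
- *In the next step, no wire's level falls, and satisfied outputs remain satisfied.*

*(c) For $y'\in\{y,y+1\}$ with $y'<Y$, a state in the encoder of register $y'$ strictly prefers its $y'$-setting whenever all earlier states use theirs.*

A round therefore proceeds as follows. The oldest register opens and loads the next codeword. Its gates and outputs settle, and its latches close. The resulting jump in value opens the next register. Meanwhile, the latches' timers make the round long enough for the next encoder to settle.

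Let $\pi^0$ be a $3$-initial policy in which every clock state is idle, and every memory state has the last rank of a pool in its target tier. Such a policy exists: let the gates and outputs use the true symbols.

**Lemma 12.** *Starting from $\pi^0$, with probability at least $1-4/Y$, each of RPI1 and HPI-R visits a $y$-initial policy for every $3\le y<Y$.*

*Proof of Theorem 1.* By Lemma 10, the outputs of a closed register determine its number. The $Y-3$ policies in Lemma 12 are therefore distinct. Moreover,

$$Y\ge(m/2)^{\mu N/2}\ge(m/2)^{n/148}.$$

Since $m=\lfloor\sqrt{\ln k}\rfloor$ grows with $n$, for large $n$ we have $Y-3\ge2(\ln k)^{n/300}$ and $4/Y\le2^{-n}$. Both claims follow. $\square$

## 5 Upper Bound

Let $t_s(\pi)$ be one more than the number of improving actions at $s$. We use the following structural result [Taraviya and Kalyanakrishnan, 2019]. It also follows from the refined-index bijection for unique sink orientations of grids [Gärtner et al., 2008], since every restriction of the action sets has exactly one policy without improving actions.

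**Lemma 13.** *The map $\pi\mapsto(t_s(\pi))_s$ is a bijection from the set of policies to $\{1,\dots,k\}^n$.*

*Proof of Theorem 2.* Put $w(\pi)=\prod_st_s(\pi)$ for RPI, and $w(\pi)=\prod_s\max(1,t_s(\pi)-1)$ for HPI-R. By Lemma 13, $\sum_\pi1/w(\pi)$ equals $H_k^n$ and $(1+H_{k-1})^n$, respectively. Fix a total order $\prec$ on policies along which every update increases, and define

$$\Psi(\pi)=e\sum_{\pi'\succ\pi}\frac1{w(\pi')}-\ln w(\pi).$$

From $\pi\ne\pi^\star$, the algorithm picks uniformly among some policies $\pi_1\succ\dots\succ\pi_d$, where $w(\pi)\le d+1$. Policy $\pi_i$ leaves the sum with probability $i/d$. So the expected decrease of $\Psi$ is at least

$$\frac1d\sum_{i=1}^d\left(\frac{ei}{w(\pi_i)}+\ln w(\pi_i)\right)-\ln(d+1)\ \ge\ 2+\frac{\ln d!}{d}-\ln(d+1)\ \ge\ 1.$$

Here we used $A/w+\ln w\ge1+\ln A$ and $d!\ge((d+1)/e)^d$.

Since $\Psi(\pi^\star)=0$, the expected number of evaluations from $\pi$ is at most $1+\Psi(\pi)$. This is at most $e\sum_{\pi'}1/w(\pi')$, because $e/w(\pi)+\ln w(\pi)\ge2$. $\square$

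## 6 Conclusion

In the range of Theorem 1, the worst-case expected number of iterations of RPI and HPI-R is $(\log k)^{\Theta(n)}$. Two questions remain. The first is the constant in the exponent. The second is whether the lower bound extends to smaller $k$, and in particular to large constant $k$. Our memory states must usually survive a whole round without correction, so that case appears to need a different design.

# Appendices

## A Proofs from Section 4.1

*Proof of Lemma 4.* Let $\|\cdot\|$ be the absolute sum of the coefficients of an affine function, including its constant. Downward induction gives $\|D_{x,i}\|\le2$ and $\|\phi_{s,x,i}\|\le2\varepsilon_i$. In a running score, the terms below bit $i$, including the rank term, therefore have norm at most $3\varepsilon_i^3$. The whole score has norm at most $3\varepsilon^3$.

Idle scores have absolute value at most $4\varepsilon$. Thus $\max|U|\le4\varepsilon\max(1,\max|U|)$, and so $\max|U|\le1$. The norm bounds therefore also bound values. This proves the claims about idle actions.

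Now let $\xi\le-1/4$. We show by downward induction on $i$ that

$$(2c_i-1)D_{c,i}\ge\varepsilon_i/4.\tag{1}$$

- If state $i$ is idle, then $c_i=0$ and $D_{c,i}\le-\varepsilon/4+\varepsilon_0+3\varepsilon^3-\varepsilon_i/2<-\varepsilon_i/2$.
- If its label $x$ agrees with $c$ above $i$, then $x_i=c_i$. So $D_{c,i}$ is within $3\varepsilon_i^3$ of $(c_i-\frac12)\varepsilon_i$.
- Otherwise it has lag $h>i$, and $c_i=0$. Then $D_{c,i}+\varepsilon_i/2$ is within $6\varepsilon_h^3$ of $(x_h-c_h)\varepsilon_hD_{c,h}$. By induction the latter is at most $-\varepsilon_h^2/4$, so $D_{c,i}<-\varepsilon_i/2$.

Next, let labels $x$ and $x'$ agree with $c$ above $i$, with $x_i=c_i\ne x'_i$. For any ranks, $\psi_s(x,r)-\psi_s(x',r')$ is within $6\varepsilon_i^3$ of

$$(2c_i-1)\varepsilon_iD_{c,i}\quad\text{if }i\ne s,\qquad\qquad(2c_i-1)\varepsilon_i\quad\text{if }i=s.$$

By (1), $x$ scores higher unless $x'$ labels an exit of clock state $s$, in which case $x'$ scores higher. Both remaining claims follow by taking $i$ to be the larger of the two lags being compared. $\square$

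To measure how quickly a state moves through a pool, we use two inequalities for integers $z\ge1$:

$$\sum_{r=1}^zr^\theta\le\frac{(z+1)z^\theta}{1+\theta}\quad(0<\theta\le1),\qquad
\sum_{r=1}^{z-1}r^{-\theta}\le\frac{(z-1)z^{-\theta}}{1-\theta}\quad(0<\theta<1).\tag{2}$$

Both follow by induction on $z$. The induction steps are the Bernoulli inequalities $(1-\frac1{z+1})^\theta\le1-\frac\theta{z+1}$ and $(1+\frac1z)^{-\theta}\ge1-\frac\theta z$.

**Lemma 14.** *Suppose a state is in a pool of size $P$, and that while it stays there, its menu contains at least $J\ge1$ actions outside the pool. For $0<\theta\le1$, it stays for $t$ steps with probability at most $(1+P/J)^\theta(1+\theta)^{-t}$.*

*Proof.* Let $z$ be the rank plus $J-1$, or $0$ once the state has left. Under RPI1, the menu has at least $z+1$ entries, and those in the pool lead to distinct values at most $z$. Under HPI-R, it has at least $z$ entries, and those in the pool lead to distinct values at most $z-1$.

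In both cases, (2) shows that each step divides $\mathbb E[z^\theta]$ by at least $1+\theta$. Initially $z\le P+J$, and $z\ge J$ while the state stays. Markov's inequality gives the result. $\square$

*Proof of Lemma 5.* We first consider one timer, with menus chosen by an arbitrary adversary subject to the rules. After the starting step, all members are idle except with probability at most $2j/E$.

*Epochs.* An *epoch* ends when some member takes an exit. Suppose the counter is $c\ne1^j$, and let $i$ be its lowest zero bit.

A clock state $l$ with $c_l=1$ has lag below $l$. By (R2), its next action also has lag below $l$, measured against $c$. If the higher bits do not change, a zero bit becomes $1$ exactly when its clock state takes an exit. By downward induction, the counter is therefore constant during an epoch.

If state $i$ alone takes an exit, bit $i$ becomes $1$. The lower clock states still have labels with bit $i$ equal to $0$, so their bits become $0$. The new counter is then $c+1$. It suffices to show that each of the first $2^j-1$ epochs ends in this way, within $(i+\frac12)g$ steps. Put $\theta=1/(16j)$, so that $(j+1)\theta\le1/8$ and $\theta g/8=2j^2$.

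*State $i$ exits in time.* By (R1) and Lemma 14 with exponent $1$, it remains idle for $g/8$ steps with probability at most $(1+E)2^{-g/8}$.

For any member with current lag $h\ge1$, the pool sizes do not depend on bit $h$. It therefore has equally many running actions of lag $h$ and of lag below $h$. By (R2), it keeps lag $h$ with probability at most $1/2$. Count $2^h$ as zero once the lag is zero or the epoch has ended. Each step then multiplies $\mathbb E[2^h]$ by at most $3/4$. So state $i$ still has positive lag after another $g/8$ steps with probability at most $2^j(3/4)^{g/8}$.

Once its lag is zero, it can leave its pool only by an exit. By (R3) and Lemma 14, it stays for another $(i+\frac14)g$ steps with probability at most

$$3\exp\!\big(\theta ig-(i+\tfrac14)g(\theta-\theta^2)\big)\le3e^{-2j^2}.$$

*Epochs begin at large ranks.* Put $\varphi=e^{-g/4}$. Call a running action *premature* if its lag is positive and its rank is at most $\varphi$ times the size of its pool.

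Every premature action in a menu belongs either to a pool wholly inside the menu, or to the actions with the member's current positive lag. The latter are no more numerous than the menu. So a member draws a premature action with probability at most $2\varphi$ per step, counting a redraw of its current action. If no such draw occurs, every member with lag zero at the beginning of an epoch has rank above $\varphi$ times its pool size. This also holds in the first epoch, under either initial condition.

*No other member exits early.* Consider another member that has exits. Let $J$ be their number, and let $P$ be the size of its pool with label $c$. The member is a follower or a clock state above $i$, so

$$J/P\le2^{j+1}e^{-(i+1)g}.$$

Let $z$ be its rank if its lag is zero. Let $z=P$ if it is idle or has positive lag. Its menu has at least $z-1$ entries that are not exits. It therefore exits in the next step with probability at most $\min(1,J/z)\le(J/z)^\theta$.

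On entering the pool with label $c$, its rank is uniform in that pool. On staying in that pool, its rank is uniform among those in the menu. By (2), each step multiplies the expectation of $z^{-\theta}$ by at most $1/(1-\theta)$, where we count $z^{-\theta}$ as zero after the epoch ends. The epoch begins with $z>\varphi P$. Using $-\ln(1-\theta)\le\theta+\theta^2$, the member exits within $(i+\frac12)g$ steps with probability at most

$$(j+1)g\,\exp\!\Big(\theta\big(j+1+\tfrac g4-(i+1)g\big)+(i+\tfrac12)g(\theta+\theta^2)\Big)\le(j+1)g\,e^{1-2j^2}.$$

Take a union bound over $2^j$ epochs, $2j$ members, and $(j+1)g$ steps per epoch. The timer fails with probability at most $2^j\,\mathrm{poly}(j)\,e^{-2j^2}\le e^{-j^2}$.

*Several timers.* For each timer, let $F_t$ be the largest failure probability that an adversary can achieve from its configuration at time $t$. Set $F_t=1$ after failure. Backward induction shows that $\mathbb E[F_{t+1}]\le F_t$ for every admissible choice of menus.

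Given the history, disjoint timers draw independently. The product of their $F_t$ is therefore a supermartingale up to the stopping time. It begins at most $e^{-hj^2}$, and it equals $1$ if all $h$ timers fail. $\square$

## B Proofs from Section 4.2

*Proof of Lemma 6.* Send each of the $16N$ edges independently to one of $N/4$ checks. Expose the edges of a set of $s$ positions one at a time. Each hits an already used check with probability at most $64s/N$. The probability that some set of size $s\le\alpha N$ has at least $4s$ such repeats is at most

$$\sum_{1\le s\le\alpha N}\left(\frac{eN}{s}\right)^s2^{16s}\left(\frac{64s}{N}\right)^{4s}\le\sum_{s\ge1}(e2^{40}\alpha^3)^s<1.$$

Fix an outcome with no such set. In a set of size $s\le\alpha N$, fewer than $8s$ edges share a check with another edge from the set. So at least half its positions have an unshared edge.

Finally, split the checks into pieces of at most $64$ edges. Unshared edges remain unshared, and at most $N/4+16N/64=N/2$ checks result. $\square$

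*Proof of Lemma 7.* A continuous piecewise affine function of one variable is a difference of two convex ones with no new breakpoints. Each convex function is the maximum of its distinct affine pieces. Represent it by a state with one action per piece, whose score is that piece applied to the input. A pair of states then computes the function when both use their best actions.

All our functions will have breakpoints in $\mathbb Z\pm\frac14$, and will be constant within distance $1/4$ of each relevant integer. If the input is within $0.1$ of such an integer, each state's best action is unique and depends only on that integer. The pair's output is then exact.

For $p=N/2,\dots,1$, use a pair whose input is $X''+2$ minus the contributions $b_{p'}\sigma_{p'}$ of the digits already computed. This input is within $0.1$ of $y\bmod q^p$. A staircase with $O(q)$ pieces returns the digit $\sigma_p(y)$.

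Every symbol of $\sigma(y)$ is the residue modulo $q$ of an integer linear combination of these digits, lying in $[0,Nq^2]$. For each memory state $s$, one further pair with $O(Nq^2)$ pieces maps the relevant combination to the required value of $a_s$.

This uses $N+4\mu N$ states. To make the scores small, scale those of each state in turn by a sufficiently small positive constant. Compensate by scaling up the coefficients with which later scores and the forms $a_s$ read that state. $\square$

*Proof of Lemma 8.* Suppose $W$ is taken over $M\le n$ states. If $f$ is small, write $W+f$ in terms of $V$. Each of the $M$ coefficients is at least $\frac{3}{8M}-\frac1{4n}>0$, and their sum is at most $\frac58+\frac14<1$. Timer and encoder scores are small, so the actions of those states are valid.

Up to a constant, a tier action is a convex combination of $X$ and some $W+f$ with $f$ small. For small $\zeta$, the same holds for idle memory actions and for idle and running latch actions, with $X'$ in place of $X$.

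A gate or output action puts positive weights of size $O(\zeta)$ on its required wires, and the rest on the root. The action close puts weight $\zeta$ on each output and $1-N\zeta-\delta$ on the root. All transitions are therefore valid.

A register has $2\mu N$ memory states, $3\mu N$ clock states, $2\mu N$ gates, $N+4\mu N$ encoder states, $N$ outputs, $N/\mu^2$ latches, and a root. For large $\mu$, this is at most $12\mu N$ states. With the terminal state, the total is at most $37\mu N\le n$.

A gate has at most $q^{1024}$ actions. So gates, outputs, and encoder states have $2^{O(\mu^2)}$ actions. A timer of order $j$ has $\ln K=O(j^4)$. Hence latches have $2^{O(\mu^{12})}$ actions, and clock and memory states have $2^{O(m\mu^{52})}$. All these are at most $k$, since $m\le\sqrt{\ln k}$ and $\mu^{53}\le\sqrt{\ln k}$. $\square$

## C Proofs from Section 4.3

*Proof of Lemma 10.* Let $S_t$ be the set of positions with a wire above its target in layer $t$. Then $|S_0|\le\alpha N$.

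Consider a satisfied gate action at position $p$ in layer $t$. Distinct symbols have incomparable level vectors, so the action assigns the true symbol to each position outside $S_{t-1}$. It therefore assigns the true symbol to $p$ if $p\notin S_{t-1}$. It also does so if $p$ has an edge to a check that receives no other edge from $S_{t-1}$, because it obeys that check.

In either case, both gates of $p$ have their target level or level $0$. By Lemma 6, $|S_t|\le|S_{t-1}|/2$. Since $2^\mu>N$, the set $S_\mu$ is empty.

A satisfied output action must therefore use the true symbol. It then also requires each memory state of its position to have at least its target level, which an idle state does not have. $\square$

*Proof of Lemma 11.* Fix a $y$-initial or $y$-open policy. We solve its undiscounted Bellman equations in the limit $\zeta\to0$.

*The limiting system.* Eliminate the latches by substitution. As unknowns, take the root values, the variables $U$, the wire costs, and the summands of the offers. The quantity $W$ is a fixed linear function of the $U$ and the root values. If there is an open register, add an unknown $\Delta$ for it, with the equation $X=Z+\kappa_0\Delta$. The remaining equations are as follows.

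- Each $U(s)$ equals the score of its current action.
- A memory state in tier $\ell$ has cost $\lambda_0^{-\ell}-(\eta/\kappa_0)(W-X+\psi_0)$.
- An idle memory state has cost $\Delta+a_s-\eta/(\kappa_0r)$. By Lemma 10, these occur only in the open register.
- A gate has cost $\lambda_t^{-\ell}(1+\text{load})$.
- An output contributes $b_p\sigma-\text{load}/(10N)$ to the offer.
- In a closed register, the root's equation reduces to $X=B$.
- In the open register, if a fraction $f<1$ of the latches use close, the root's equation is

$$(1-f)\Delta=f\,\frac{\delta}{\kappa_0}(B-X)+\frac{\eta}{\kappa_0}(1-f)\bar\psi,\tag{3}$$

where $\bar\psi$ is the average score of the other latches.

The coefficients are polynomials in $\zeta$. At $\zeta=0$, the system has a unique solution, found in this order. The costs and offers of closed registers are determined layer by layer, and they give those roots. The open register has $\Delta=0$ and $X=X'-1$. The variables $U$ are the fixed point of a contraction, since scores are small. Finally, the open register's costs and offer are determined layer by layer.

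For small $\zeta$, the system is therefore non-singular, so the policy terminates almost surely. Its solution converges to the limiting one. Values below refer to this limit unless $\zeta$-dependent factors are shown.

*Costs reflect levels.* We claim that in layer $t$,

$$\mathrm{cost}\ge\tfrac13\lambda_t^{-\ell}\ \text{ at every level }\ell\ge0,\qquad \mathrm{cost}\le2\lambda_t^{-\ell}\ \text{ if }\ell\ge1.\tag{4}$$

First consider a closed register, where (4) is immediate in layer $0$. If (4) holds for the wires that an action requires, a satisfied action has load in $[0,1]$. An action with an unmet requirement in layer $t$ has load at least $\lambda_t/(6n)$.

A satisfied gate action in layer $t$ thus gives a cost in $[\lambda_t^{-\ell},2\lambda_t^{-\ell}]$. An unsatisfied one gives a cost of at least $\lambda_t^{-q}\lambda_{t-1}/(6n)=1$. This proves (4) by induction. It also shows that gates strictly prefer higher levels.

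A satisfied output action loses at most $1/(10N)$ through its load. An unsatisfied one loses at least $\lambda_\mu/(60nN)=2Y$. So outputs strictly prefer satisfied actions. With Lemma 10, this shows that a sound register with number $y'$ in which (4) holds has

$$B\in[y'-0.1,\,y']\ \text{ if it is ready},\qquad B\le-Y\ \text{ otherwise}.\tag{5}$$

In particular, a closed register has $X\in[y'-0.1,y']$.

The encoders of registers $y$ and $y+1$ read the closed registers $y-2$ and $y-1$. Lemma 7 now gives (c). It also shows that an idle action in the open register has cost $\lambda_0^{1-\tau}/2$, where $\tau$ is the target. This places the idle pool as stated in (b), and gives (4) in layer $0$. The preceding arguments, including (5), then apply to the open register too.

*Timers and latches.* The root values give the following ranges.

| Register | $X'-X$ | $Z-X$ | $\xi$ |
|---|---|---|---|
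| register $y$ at a $y$-initial policy | $[1.9,\,2.1]$ | at least $0.9$ | $[0.4,\,0.6]$ |
| the open register | $1$ | $0$ | $-0.5$ |
| any other | $[-1.1,\,0.1]$ | at most $-0.9$ | $[-2.6,\,-1.4]$ |

In the first row, $Z>X$ and Lemma 4 make the idle actions best for every member of every timer. This is (a). In the last row, $Z<X$ makes idle memory actions worst, and makes close best.

In the open register, (3) shows that the value of close exceeds that of any other latch action by

$$\frac{\delta\,(B-X)}{1-f}+O(\eta).$$

Here $X\in[y-2.1,\,y-2]$. By (5), this difference is positive if the register is ready, and negative otherwise.

Within a tier, action values differ by $\eta$ times the difference of scores. The same holds among a latch's idle and running actions. Lemma 4 and the preferences above now give (R1)–(R3) in the last two rows.

*Levels do not fall.* For memory states this follows from their preferences. A gate's new action has at least its old level when evaluated at the old levels of the previous layer. Those levels do not fall, by induction, so the gate's level does not fall either. The same argument applies to satisfied outputs.

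Each comparison used is strict for small $\zeta$, and there are finitely many. So one $\zeta>0$ serves for all the policies concerned. These policies terminate almost surely, so their action values are continuous as $\gamma\to1$. One $\gamma<1$ therefore preserves all the comparisons. $\square$

*Proof of Lemma 12.* Round $y$, for $3\le y\le Y-2$, begins at a $y$-initial policy and ends at a $(y+1)$-initial one. Stop observing the run if a step in round $y$ leads to a policy that is neither $y$-open nor $(y+1)$-initial. Lemma 11 applies to every observed step.

Put $u=N\mu^2$, so that $e^{-u}\le Y^{-2}$ and $2ne^{-2u}\le e^{-u}$. For each round, we define four bad events, each of probability at most $e^{-u}$.

**(B1)** *At least an $\alpha$ fraction of the memory timers of register $y$ fail before round $y+3$ begins.*

There are $G=N/\mu^{12}$ such timers. By Lemma 5, the probability is at most $2^G\exp(-4\mu^{26}\alpha G)\le e^{-u}$.

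**(B2)** *All latch timers of register $y$ fail during round $y$.*

By Lemma 5, the probability is at most $\exp(-\mu^6N/\mu^2)\le e^{-u}$.

**(B3)** *The round lasts at least $2^{\mu^3}$ steps, and after that many the encoder of register $y+1$ is not at its $(y+1)$-settings.*

Consider the encoder states in order. By Lemma 11(c), once the earlier states are set, the next draws its setting with probability at least $2^{-O(\mu^2)}$ per step, and keeps it. It needs more than $2u\cdot2^{O(\mu^2)}$ steps with probability at most $e^{-2u}$. These allowances sum to $2^{O(\mu^2)}\le2^{\mu^3}$ steps.

**(B4)** *The round lasts more than $2^{\mu^{13}}$ steps.*

After the first step, register $y$ is open. A memory state in a tier below its target has its whole idle pool in its menu. It therefore leaves those tiers with probability at least $1/2$ per step, and does not return.

An idle memory state can leave its pool only for its target tier or a higher one. By Lemma 14, it stays for $t$ steps with probability at most $(1+k)2^{-t}$. Each of these two waits exceeds $O(u+\ln k)$ steps with probability at most $e^{-2u}$.

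Next consider the gates in order of layer. Once the previous layer has reached its targets, the action with the true symbols is satisfied. It remains in the menu until the gate reaches its target level. The outputs follow in the same way. The register is then ready, and close is best at every latch.

Each gate, output, and latch has $2^{O(\mu^{12})}$ actions, and none of this progress is undone. Each wait therefore exceeds $2u\cdot2^{O(\mu^{12})}$ steps with probability at most $e^{-2u}$. There are at most $2n$ waits in all. Their allowances sum to $2^{O(\mu^{12})}<2^{\mu^{13}}$ steps.

We also include the analogue of (B1) for the initial contents of registers $1$ and $2$. The last sentence of Lemma 5 gives the same bound for these. With probability at least $1-4Ye^{-u}\ge1-4/Y$, no bad event occurs. We show by induction on the steps that the run is then never stopped.

*Registers stay sound.* A register holds each number for at most three rounds. Without (B4), these take at most $3\cdot2^{\mu^{13}}<2^{2\mu^{13}}-1$ steps. During this time, the followers of a memory timer that does not fail are idle or in their target tiers. Without (B1), every register is therefore sound for its number.

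*Closed registers stay closed.* By Lemma 11, registers $y-1$ and $y-2$ remain closed throughout round $y$, and the encoder of register $y$ keeps its settings.

*The round ends correctly.* Without (B2), some latch of register $y$ avoids close for the first $2^{\mu^3}$ steps, so the register is open during them. Without (B3), the next encoder is set by then, and it stays set.

The policies remain $y$-open until the last latch takes close. By Lemma 11, this can happen only when the register is ready, and it remains ready after the step. The new policy is thus $(y+1)$-initial. Without (B4), this step does occur. Hence every round is completed. $\square$
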